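# A short proof that feature-sign search terminates

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature-sign search is an active-set method for $L_1$-regularized least squares, introduced by Lee, Battle, Raina and Ng for use in sparse coding. Their main theorem states that it reaches a global optimum after finitely many steps. In this paper, we prove the theorem from one tangent-plane inequality, one descent lemma and a direct count of the steps. The proof covers every matrix and every starting point, and gives a bound of $3^n+2^n+n$ steps for $n$ coefficients. It also avoids a claim about the inner loop on which the original proof sketch relies, and which we show can fail with only two coefficients.

## 1 Introduction

In sparse coding, a signal is approximated by a combination of a few vectors from a dictionary, and the coefficients are found by solving an $L_1$-regularized least squares problem. Feature-sign search [1] solves this problem exactly by minimizing a sequence of quadratics, each determined by a guess of the signs of the solution. Dictionaries are often overcomplete, and the solver is often restarted from an earlier solution. A convergence proof should therefore allow dependent columns and arbitrary starting points.

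Lee et al. [1, Theorem 3.3] sketch a proof of finite convergence. They introduce an auxiliary sign-constrained problem, prove two descent lemmas about it, and then treat the outer and inner loops separately. Singular subproblems are left to a footnote. The inner-loop argument asserts that each pass either leaves the loop or shrinks the active set. However, the line search can flip a sign and do neither.

In this paper, we give a complete proof that needs no auxiliary problem, no local analysis of directions and no distinction between the loops. A single inequality shows that an entering coefficient has the right sign, that each support gives rise to at most one activation, and that the output is optimal. We then count all the steps of the run at once. No result from the literature is used.

## 2 Preliminaries

Let $A\in\mathbb R^{k\times n}$, $y\in\mathbb R^k$ and $\gamma\ge0$ be arbitrary. The problem is

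$$\text{minimize}_x\quad f(x)\equiv\ell(x)+\gamma\|x\|_1,\qquad\text{where }\ \ell(x)\equiv\|y-Ax\|^2.\tag{1}$$

We write $g=\nabla\ell(x)$ for the gradient at the current point $x$. The algorithm tests two conditions:

$$\text{(a)}\ \ g_j=-\gamma\,\text{sign}(x_j)\ \text{ whenever }x_j\ne0,\qquad\quad\text{(b)}\ \ |g_j|\le\gamma\ \text{ whenever }x_j=0.$$

A sign vector $\theta\in\{-1,0,1\}^n$ has *active set* $\{j:\theta_j\neq0\}$. A hat denotes restriction to the active entries or columns. For vectors $u$ supported in the active set, define the convex quadratic

$$f_\theta(u)\equiv\ell(u)+\gamma\theta^\top u=\|y\|^2+\|\hat A\hat u\|^2-2q^\top\hat u,\qquad q\equiv\hat A^\top y-\gamma\hat\theta/2.\tag{2}$$

For such vectors, $f_\theta(u)=f(u)$ whenever $\theta_ju_j\ge0$ for all $j$.

Several related methods are known to terminate. These include the nonnegative least squares algorithm of Lawson and Hanson [2] (see also [3]), Wolfe's nearest-point algorithm [4], and the lasso descent method of Osborne et al. [5], which Loth and Preux [6] adapted to the penalized problem. The classical proofs use two nested loops, and bound the inner one by stopping each move as soon as a coefficient vanishes. Feature-sign search need not stop there. Closer to our setting, Jin et al. [7, Theorem 3.6] prove finite convergence of a variant for the strictly convex elastic-net objective, and Harandi et al. [8] carry the two-lemma argument of [1] over to kernels.

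Our proof keeps several ideas from earlier work. Comparing objective values at the first zero-crossing comes from [1, Lemma 3.1]. Reading the sign of the entering coefficient from the only nonzero gradient entry is the idea of [1, Lemma 3.2] and [2, Lemma 23.17]. Using strict descent to forbid repetitions is classical [2, 4], and charging deletions to insertions is familiar from the analysis of Frank–Wolfe methods [9]. Our contribution is to reduce the analysis to inequality (3) below, and to give a count that remains valid when signs flip.

## 3 Feature-sign search: Convergence from one inequality

Algorithm 1 is the method of [1], including its rule for singular matrices [1, footnote 3], written as a single loop. A *zero-crossing* is a point of the search path at which some coefficient that is nonzero in $x$ vanishes.

---

**Algorithm 1** Feature-sign search [1], from $x=0$ or any given point

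---

Repeat the following *step*, breaking ties arbitrarily.

1. **Test.** If (a) and (b) both hold, return $x$.
2. **Signs.** Set $\theta:=\text{sign}(x)$. If (a) holds, also *activate* an index $i$ that maximizes $|g_i|$ subject to $x_i=0$, by setting $\theta_i:=-\text{sign}(g_i)$. In this case $|g_i|>\gamma$, because (b) fails.
3. **Search path.** Inactive coefficients stay at zero.
   - If $q$ is in the range of $\hat A^\top\hat A$, let $x_\theta$ be the minimizer of $f_\theta$ given by $\hat x_\theta=(\hat A^\top\hat A)^+q$, where $+$ denotes the pseudoinverse. The path is the segment from $x$ to $x_\theta$. The *candidates* are $x_\theta$ and all zero-crossings.
   - Otherwise, take any $z$ with $\hat A\hat z=0$ and $q^\top\hat z>0$.¹ The path is the ray $x+tz$, $t\ge0$, along which $f_\theta$ decreases linearly to $-\infty$ by (2). The only candidate is the first zero-crossing.
4. **Update.** Replace $x$ by a candidate with the least value of $f$.

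---

Suppose that $x$ satisfies (a). Then $g^\top x=-\gamma\|x\|_1$, so the tangent-plane inequality $\ell(u)\ge\ell(x)+g^\top(u-x)$ becomes

$$\ell(u)\ \ge\ f(x)+g^\top u\qquad\text{for all }u\in\mathbb R^n.\tag{3}$$

The lemma adds $\gamma\theta^\top u$ to both sides, and the theorem adds $\gamma\|u\|_1$.

**Lemma 3.1.** *Every step has a candidate and strictly decreases $f$.*

*Proof.* Let $p\ne x$ be any point of the path that is not beyond a zero-crossing, so that $\theta_jp_j\ge0$ whenever $x_j\ne0$. Some active $j$ has $g_j+\gamma\theta_j\ne0$, namely an index violating (a) or the activated index. Thus $x$ does not minimize $f_\theta$, and $f_\theta(p)<f_\theta(x)=f(x)$, by convexity on a segment and by construction on a ray.

If an index $i$ was activated, then (a) holds, and (3) gives

$$0>f_\theta(p)-f(x)\ge(g+\gamma\theta)^\top p=(\gamma-|g_i|)\,\theta_ip_i,$$

so $\theta_ip_i>0$. Hence, with or without activation, $\theta_jp_j\ge0$ for all $j$, and

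$$f(p)=f_\theta(p)<f(x).$$

A ray must therefore have a zero-crossing, since otherwise $f\ge0$ would tend to $-\infty$ along it. So a candidate always exists. Taking $p$ to be the first candidate on the path proves the lemma. $\square$

**Theorem 3.2.** *From any starting point with $m$ nonzero coefficients, feature-sign search returns a global minimizer of (1) after at most $3^n+2^n+m$ steps.*

*Proof.* If $x$ satisfies (a), then (3) gives

$$f(u)\ \ge\ f(x)+\sum_j(\gamma-|g_j|)\,|u_j|\qquad\text{for all }u\in\mathbb R^n,\tag{4}$$

and the terms with $x_j\neq0$ vanish. If (b) also holds, the remaining terms are nonnegative. So any returned point is a global minimizer. We now count the steps, using the strict descent of Lemma 3.1.

- *At most $2^n$ steps activate an index.* Such a step starts from a point $x$ satisfying (a). By (4), no point with the same support has a smaller objective, so that support never occurs again.
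- *At most $3^n$ steps end at their target $x_\theta$.* The target depends only on $\theta$, and no point is visited twice.
- *At most $2^n+m$ steps end elsewhere.* Each ends at a zero-crossing, and so removes an index from the support. The support starts with $m$ indices and gains one only through an activation.

The last two items cover all steps. $\square$

The listing in [1] performs its first update before testing for optimality. It differs from Algorithm 1 only when it starts at an optimal $x=0$, or at a supplied point that already satisfies (a). In the first case the update does nothing. In the second, $q=\hat A^\top\hat A\hat x$, so the update is a well-defined search on a segment and does not enlarge the support. The two listings agree from then on. The theorem therefore holds for the listing in [1], with at most one extra step.

The proof also allows any index violating (b) to be activated, and any candidate that lowers $f$ to be chosen. In particular, it covers the variant that always stops at the first zero-crossing.

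## 4 An example with a sign flip

We now show why the classical inner-loop argument does not suffice for this algorithm. Take

$$A=\begin{pmatrix}2&1\\1&0\end{pmatrix},\qquad y=\begin{pmatrix}8\\-5\end{pmatrix},\qquad\gamma=2.$$

| Step | $\theta$ used | Resulting $x$ | $f(x)$ | $g$ | Test |
| --- | --- | --- | --- | --- | --- |
| start | | $(0,0)$ | 89 | $(-22,-16)$ | (a) holds, (b) fails |
| 1 | $(1,0)$ | $(2,0)$ | 69 | $(-2,-8)$ | (a) holds, (b) fails |
| 2 | $(1,1)$ | $(-4,15)$ | 40 | $(-2,-2)$ | (a) fails |
| 3 | $(-1,1)$ | $(-2,11)$ | 36 | $(2,-2)$ | both hold |

Table 1: The run of feature-sign search from $x=0$.

In step 2 of Table 1, the candidates are the zero-crossing $(0,5)$, with value 44, and the target $(-4,15)$, with value 40. The algorithm chooses the target. Both coefficients remain active and (a) fails, so this pass neither shrinks the active set nor leaves the inner loop. This contradicts the last assertion in the proof sketch of [1, Theorem 3.3]. In our count the step needs no special treatment, since it ends at $x_\theta$.

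## 5 Conclusion

In this paper, we derived the finite convergence of feature-sign search from the tangent-plane inequality (3). Every step lowers the objective, and either lands on one of finitely many targets or deletes a coefficient. Deletions are limited by activations, of which there is at most one per support. This one argument handles sign flips, singular subproblems and arbitrary starting points, and yields an explicit bound on the number of steps.

## Footnotes

¹ Such a $z$ exists because the range of $\hat A^\top\hat A$ is the orthogonal complement of the null space of $\hat A$. In [1] the condition is written as $q^\top\hat z\ne0$, and the move is said to reduce the objective. This fixes the orientation: if $q^\top\hat z<0$, then $f(x+tz)\ge f_\theta(x+tz)>f(x)$ for every $t>0$.
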